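\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sv}{\mathbf{s}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\etav}{\boldsymbol{\eta}}
\newcommand{\zetav}{\boldsymbol{\zeta}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\Rin}{R_{\mathrm{in}}}
\newcommand{\mse}{\operatorname{mse}}

\title{On the Number of BP Rounds in Sparse Regression LDPC Decoding with Large Sections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse regression LDPC codes are decoded by approximate message passing (AMP) with a denoiser that restarts belief propagation (BP) on the outer code and runs it for $N$ rounds.
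This article determines how much rate a given $N$ costs when the outer code is optimized.
The setting is the limit of long blocks followed by large sections, at a fixed signal-to-noise ratio and a fixed inner rate above the uncoded AMP threshold.
The outer graph is locally tree-like, its degrees are bounded independently of the section size, and its rate is the design rate.
The benchmark is the area bound, which equals the Shannon capacity once the inner rate is large enough.
We prove that the best outer code misses this benchmark for every $N$, and that the gap is $\exp(-\lambda^{N+O(\log N)})$ with $\lambda=(2+\sqrt3)^{1/3}$.
Hence $(1+o(1))\log_\lambda\ln(1/\Delta)$ rounds per AMP iteration are necessary and sufficient for a gap $\Delta$.
The constant $\lambda$ comes from an extremal problem for continued fractions.
\end{abstract}

\section{Introduction and Background}

Low-density parity-check (LDPC) codes can operate close to capacity under belief propagation (BP), at the price of many rounds of message passing~\cite{RU}.
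On the erasure channel, Khandekar and McEliece conjectured that the number of rounds grows like the inverse of the gap to capacity~\cite{KM}.
Sason and Wiechman proved a lower bound of this order for standard ensembles, under a mild condition on degree-two nodes~\cite{SW}.

Sparse regression codes (SPARCs) offer a different route to the capacity of the Gaussian channel~\cite{JB}.
With equal section powers and large sections, approximate message passing (AMP) decodes them only up to $\snr/(2(1+\snr))$ nats per channel use~\cite{BK}.
Power allocation~\cite{RGV} and spatial coupling~\cite{RHV} both remove this limitation.
A third remedy is to place an outer code inside the AMP loop.
Liu, Liang, Ma, and Ping express the resulting rate as an area, assuming an optimal outer decoder whose transfer curve is matched to AMP~\cite{LLMP}.

Ebert, Chamberland, and Narayanan introduced a concrete architecture of this kind, the sparse regression LDPC (SR-LDPC) code~\cite{ECN}.
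Their BP-$N$ denoiser initializes the graph of a non-binary LDPC code from the current effective observation and performs $N$ rounds of BP.
They derive its Onsager term, prove that it is Lipschitz, and leave the optimization of the outer code to future work.
Later work gives an approximate state evolution for code design~\cite{ECN2} and analyzes BP denoisers for multiple access~\cite{LHV}.
To our knowledge, no earlier result determines how large $N$ must be to approach the area bound.

This article answers that question for large sections and for locally tree-like outer graphs whose degrees do not grow with the section size.
At a fixed inner rate above the uncoded threshold, the gap $\Delta_N$ between the area bound and the best design rate satisfies
\begin{equation}\label{eq:main}
\exp(-CN\lambda^N)\le\Delta_N\le C\exp(-c\lambda^N),
\end{equation}
where
\[
\lambda=(2+\sqrt3)^{1/3}=1.5511\ldots
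\]
The lower bound covers structured as well as random graphs.
It also allows the long final run of BP used in~\cite{ECN}.
The upper bound is attained by explicit cycle-free graphs.

The reason for \eqref{eq:main} is arithmetic.
With large sections, every symbol is resolved at a rational threshold, and matching AMP requires these thresholds to fill an interval.
A threshold is realized without wasting parity checks by a tree that spreads its checks evenly over its symbols.
We find the growth rate in $N$ of the smallest denominator that no such tree of radius $N$ can realize.
We then show that cycles do not circumvent this obstruction.

Several ingredients have precedents.
A piecewise-linear limit of non-binary BP appears in the work of Tazoe, Kasai, and Sakaniwa on subspace noise~\cite{TKS}.
Balanced allocations are due to Hajek~\cite{Hajek}.
Balachandran and Kush construct evenly spread trees for all coprime part sizes from the Euclidean algorithm~\cite{BaK}.
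Extremal problems for continuants are studied in~\cite{Ram}.
The contribution here is the dependence on $N$.

\section{System Model}

Rates are in nats, and $(x)_+=\max\{x,0\}$.
The signal-to-noise ratio $\snr>0$ and the inner rate $\Rin$ are fixed throughout, with
\begin{equation}\label{eq:regime}
\Rin>\frac{\snr}{2(1+\snr)} .
\end{equation}

\subsection{Encoding and Decoding}

The outer code is defined by a Tanner graph with $L$ variable nodes, $P$ check nodes, and nonzero edge labels in $\mathbb F_q$, where $q$ is a power of two.
As in~\cite{ECN}, its rate is taken to be $1-P/L$.
This design rate is the true rate when the checks are independent.
Each code symbol is replaced by a standard basis vector of $\mathbb R^q$, and these sections are stacked into $\sv\in\mathbb R^{qL}$.
The receiver observes $\yv$, which equals $\Am\sv$ plus white Gaussian noise of variance $\sigma^2$.
The $n\times qL$ matrix $\Am$ has independent $\mathcal N(0,1/n)$ entries, and
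\[
\frac{L\ln q}{n}\to\Rin,\qquad \sigma^2=\frac{\Rin}{\snr\,\ln q}.
\]
An outer rate $r$ thus gives an overall rate $r\Rin$.

Starting from $\sv^{(0)}=\mathbf 0$ and $\zv^{(0)}=\yv$, the decoder computes
\begin{align*}
\rv^{(t)}&=\Am^{\mathrm T}\zv^{(t)}+\sv^{(t)},\qquad \sv^{(t+1)}=\etav_t(\rv^{(t)}),\\
\zv^{(t+1)}&=\yv-\Am\sv^{(t+1)}+\frac{\zv^{(t)}}{n}\operatorname{div}\etav_t(\rv^{(t)}).
\end{align*}
Here $\etav_t$ is the BP-$N$ denoiser.
It gives symbol $b$ in section $\ell$ the likelihood $\exp(\rv_\ell(b)/\tau_t^2)$, performs $N$ rounds of sum-product starting from uniform check messages, and returns the beliefs.
The variance $\tau_t^2$ is specified below.
After $T$ iterations, the output $\hat\sv$ is obtained by applying $N'\ge N$ rounds of BP to $\rv^{(T)}$.

\begin{condition}[Admissible Graphs]\label{cond}
A sequence of Tanner graphs over $\mathbb F_q$ with $L\to\infty$ is \emph{$(D,N')$-admissible} if all degrees are at most $D$, all checks have degree at least two, the girth exceeds $4N'$, and the empirical distribution of the labeled $N'$-round computation trees converges.
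\end{condition}

The girth requirement ensures that no node repeats in a computation tree, which is the property used in~\cite{ECN}.
The last requirement always holds along a subsequence.

\subsection{State Evolution}

We describe a noise variance $\tau^2$ by the parameter
\[
a=\frac1{2\tau^2\ln q}.
\]
For $j\le N'$, let $\mse_j(a)$ be the limiting mean square error (MSE) per section of $j$ rounds of BP on $\sv+\tau\zetav$, where $\zetav$ is standard Gaussian.
Adding a codeword permutes the coordinates within each section, and BP commutes with these permutations.
The error therefore does not depend on the codeword.
It equals the average, over computation trees, of the minimum MSE of the root in the code defined by that tree.
In particular, $\mse_j$ is nonincreasing.

\begin{proposition}\label{prop:se}
Under Condition~\ref{cond}, let $\tau_t^2=1/(2a_t\ln q)$, where
\begin{equation}\label{eq:se}
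\begin{split}
a_0&=\frac1{2\Rin(1/\snr+1)},\\
a_{t+1}&=\frac1{2\Rin(1/\snr+\mse_N(a_t))}.
\end{split}
\end{equation}
For fixed $q$ and $T$, the error $\|\hat\sv-\sv\|^2/L$ converges in probability to $\mse_{N'}(a_T)$.
\end{proposition}
\begin{IEEEproof}
We use the following result~\cite[Thm.~1, Cor.~2, Sec.~7]{BMN}.
Suppose that the denoisers are uniformly Lipschitz and their normalized divergences are uniformly pseudo-Lipschitz.
Suppose also that the normalized expected inner products among $\sv$ and the denoiser outputs, on jointly Gaussian perturbations of $\sv$, converge, with positive limiting errors.
Then a uniformly pseudo-Lipschitz function of $\rv^{(t)}$ differs from its expectation at $\sv+\tau_t\zetav$ by a quantity that vanishes in probability.
Here $\tau_0^2=\sigma^2+\lim L/n$ and
\[
\tau_{t+1}^2=\sigma^2+\lim\tfrac1n\mathbb E\|\etav_t(\sv+\tau_t\zetav)-\sv\|^2 .
\]

The Jacobian entries of our denoiser are posterior covariances divided by $\tau^2$, so their magnitudes are at most $1/\tau^2$.
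Each row and column has a number of nonzero entries that is bounded independently of $L$.
This gives the uniform Lipschitz property.
The divergence is $(L-\|\etav\|^2)/\tau^2$~\cite{ECN}, which has the required regularity.
Each normalized inner product is an average of a function of the labeled computation tree, so it converges.
The errors are positive because no symbol of a tree code with check degrees at least two is constant.
Finally, the recursion for $\tau_t$ is \eqref{eq:se}.
\end{IEEEproof}

\subsection{Achievable Rates}

\begin{definition}\label{def:rate}
An outer rate $r$ is \emph{achievable with $N$ rounds} if, for every $\varepsilon>0$, there are $D$ and $N'\ge N$ with the following property.
For infinitely many $q$, some $(D,N')$-admissible sequence with $1-P/L\ge r$ and some $T$ give $\mse_{N'}(a_T)\le\varepsilon$.
Let $r_N$ be the supremum of the positive achievable rates, or zero if there are none.
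\end{definition}

A wrong hard decision contributes at least $1/2$ to the squared error.
A small MSE therefore implies a small section error rate.

Define
\begin{gather*}
\psi(a)=\min\Big\{1,\Big(\frac1{2\Rin a}-\frac1\snr\Big)_+\Big\},\\
a_-=\frac{\snr}{2\Rin(1+\snr)},\qquad a_+=\min\Big\{1,\frac{\snr}{2\Rin}\Big\}.
\end{gather*}
Then $a_0=a_-<a_+$ by \eqref{eq:regime}.
For $a\in[a_-,a_+]$, the value $\psi(a)$ is the MSE that produces the parameter $a$ in \eqref{eq:se}.
The area bound of~\cite{LLMP}, specialized to large sections, is
\[
r_\infty=\int_0^1\psi(a)\,da=a_-+\frac{\ln(a_+/a_-)}{2\Rin}-\frac{a_+-a_-}{\snr}.
\]
We use it only as a benchmark, and study the gap
\[
\Delta_N=\Rin(r_\infty-r_N).
\]
When $\Rin\ge\snr/2$, substitution gives $\Rin r_\infty=\frac12\ln(1+\snr)$.
In that case $\Delta_N$ is the gap to the Shannon capacity.

\section{Designing Outer Codes for a BP-$N$ Denoiser}

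This section reduces the denoiser to a scalar recursion and identifies the thresholds that can be realized without waste.
The longer proofs appear in the appendices.

\subsection{Belief Propagation with Large Sections}

For $a<1$, an observation leaves a fraction $p=1-a$ of a symbol unresolved.
Given $p\in[0,1]$, set $\nu^{(0)}_{c\to v}=0$ and define
\begin{align}
\mu^{(j)}_{v\to c}&=\Big(p-\sum_{c'\sim v,\;c'\ne c}\nu^{(j)}_{c'\to v}\Big)_+,\label{eq:mu}\\
\nu^{(j+1)}_{c\to v}&=\Big(1-\sum_{u\sim c,\;u\ne v}\mu^{(j)}_{u\to c}\Big)_+,\label{eq:nu}\\
g^{(j)}_v(p)&=p-\sum_{c\sim v}\nu^{(j)}_{c\to v},\nonumber
\end{align}
where $\sim$ denotes adjacency.
One can read $\mu$ as remaining uncertainty and $\nu$ as supplied information.

By induction, $\mu$ is nonincreasing in $j$ and nondecreasing in $p$, while $\nu$ has the opposite behavior.
Thus $g_v^{(j)}$ is continuous and strictly increasing.
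We have $g_v^{(j)}(0)\le0$, and $g_v^{(j)}(1)=1$ because checks have degree at least two.
The \emph{threshold} $\theta_v^{(j)}\in(0,1]$ is defined by $g_v^{(j)}(1-\theta_v^{(j)})=0$.

\begin{proposition}[Large-Section Thresholds]\label{prop:trop}
Fix a $j$-round computation tree with root $v$, and fix $a>0$.
As $q\to\infty$, the minimum MSE of the root tends to one if $a<\theta_v^{(j)}$, and to zero if $a>\theta_v^{(j)}$.
The convergence is uniform over the nonzero edge labels.
\end{proposition}

The proof is in Appendix~\ref{app:trop}.

\subsection{Balanced Trees}

\begin{definition}[Balanced Tree]
A finite Tanner tree is \emph{balanced with load} $p\in(0,1)$ if it has positive edge weights that sum to one at every check and to $p$ at every variable.
The \emph{depth} $d(p)$ is the smallest radius, counted in edges, of such a tree.
\end{definition}

A balanced tree has $P/L=p$.
Its leaves are variables, since no weight exceeds $p$.
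For example, a single check of degree $k$ shows that $d(1/k)=1$.
Two checks of degree three that share one variable have load $2/5$ and radius two.

\begin{lemma}\label{lem:tree}
In a balanced tree with load $p$ and radius at most $N$, every variable has $\theta^{(N)}_v=1-p$, which is the rate of the tree.
\end{lemma}
\begin{IEEEproof}
Every node is within $2N$ edges of $v$, so the computation tree of $v$ is the whole tree.
By induction from the leaves, each message toward $v$ equals the weight of its edge.
Hence $g_v^{(N)}(p)=0$.
\end{IEEEproof}

The next two propositions, proved in Appendix~\ref{app:depth}, locate the first denominators at which radius $N$ fails.

\begin{proposition}[Shallow Fractions]\label{prop:shallow}
Let $N\ge7$, and let $p\in(0,1)$ have reduced denominator $M\le2^{\lambda^{N-7}}$.
Then there is a balanced tree with load $p$, with $M$ variables, and with radius at most $N$.
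\end{proposition}

\begin{proposition}[Deep Fractions]\label{prop:deep}
For every interval $I\subset(0,1)$ of positive length there is a constant $C_I$ with the following property.
For every $N\ge1$, some $p\in I$ with reduced denominator $M\le\exp(C_I\lambda^N)$ has $d(p)>N$.
\end{proposition}

\subsection{General Graphs}

In an arbitrary finite Tanner graph, let each check $c$ divide one unit into weights $w_{cv}\ge0$ on its edges.
Call $\rho_v=\sum_cw_{cv}$ the \emph{load} of $v$, so that $\sum_v\rho_v=P$.
Following~\cite{Hajek}, we choose the weights to minimize $\sum_v\rho_v^2$.
A check then gives positive weight only to its least loaded neighbors, because otherwise a small transfer would lower the sum.

\begin{lemma}\label{lem:load}
If $\rho_v\le p$, then $\nu^{(j)}_{c\to v}\le w_{cv}\le\mu^{(j)}_{v\to c}$ for all $j$ and all $c\sim v$.
Consequently, $\theta_v^{(j)}\ge1-\rho_v$ for all $v$ and $j$.
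\end{lemma}
\begin{IEEEproof}
The bound on $\nu$ holds for $j=0$.
At any $j$, it implies $\mu^{(j)}_{v\to c}\ge p-(\rho_v-w_{cv})\ge w_{cv}$.
If $c\sim v$ and $w_{cu}>0$, then $\rho_u\le\rho_v\le p$.
Hence
\[
\nu^{(j+1)}_{c\to v}\le1-\sum_{u\ne v}w_{cu}=w_{cv},
\]
which completes the induction.
If $\rho_v\le1$, taking $p=\rho_v$ gives $g_v^{(j)}(\rho_v)\ge0$ and proves the last claim.
That claim is trivial if $\rho_v>1$.
\end{IEEEproof}

The design rate is therefore at most the average threshold.
Near a deep fraction, the inequality $\theta^{(N)}_v\ge 1-\rho_v$ cannot be tight for all variables.

\begin{proposition}\label{prop:cost}
Let $N\ge1$, and let $p\in(0,1)$ have reduced denominator $M$ and $d(p)>N$.
For $0<h\le M^{-10N}$ and any finite Tanner graph with check degrees at least two, put
\[
U=\{v:p\le\rho_v<p+h\}.
\]
Then at least $h|U|$ variables of $U$ have $\theta_v^{(N)}>1-p$.
\end{proposition}

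The proof is in Appendix~\ref{app:cost}.
The bound does not depend on the maximum degree of the graph.

\section{Rate Results}

We now combine these facts with state evolution.

\begin{proposition}[Achievability]\label{prop:ach}
Let $N\ge7$ and $Q=\lfloor2^{\lambda^{N-7}}\rfloor$.
If $Q\ge3/a_-$, then $r_N\ge r_\infty-3/Q$.
This rate is achieved by forests with degrees at most $Q$, with $N'=N$, and with $T$ independent of $q$.
\end{proposition}
\begin{IEEEproof}
Let $\Theta\in[a_-,a_+]$ be a random variable with $\Pr(\Theta>a)=\psi(a)$ for $0<a<1$.
Then $\mathbb E\Theta=r_\infty$.
Put $\theta=(\lfloor Q\Theta\rfloor-2)/Q$, so that $0<\theta<1$ and
\[
\Theta-3/Q<\theta\le\Theta-2/Q .
\]
For each value $k/Q$ of $\theta$, Proposition~\ref{prop:shallow} provides a balanced tree of rate $k/Q$ and radius at most $N$.
Form forests in which the fraction of variables lying in copies of this tree tends to $\Pr(\theta=k/Q)$, and set all labels to one.
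These forests are admissible, and their rate tends to $\mathbb E\theta>r_\infty-3/Q$.
Lemma~\ref{lem:tree} and Proposition~\ref{prop:trop} give
\begin{equation}\label{eq:ach}
\limsup_{q\to\infty}\mse_N(a)\le\Pr(\theta\ge a)\le\psi(a+1/Q).
\end{equation}

Let $b_t=a_-+t/(2Q)$, and let $T$ be the first index with $b_T+1/Q>a_+$.
We claim that $a_t\ge b_t$ for all $t\le T$ when $q$ is large.
This holds at $t=0$.
If it holds at $t<T$, then \eqref{eq:ach} and the strict decrease of $\psi$ on $[a_-,a_+]$ give
\[
\mse_N(a_t)\le\mse_N(b_t)<\psi(b_{t+1})
\]
for large $q$.
By \eqref{eq:se}, $a_{t+1}\ge b_{t+1}$.
Finally, $\theta\le a_+-2/Q<b_T$, so the first inequality in \eqref{eq:ach} shows that $\mse_N(a_T)\to0$.
\end{IEEEproof}

\begin{proposition}[Converse]\label{prop:conv}
There is a constant $C$, depending only on $\snr$ and $\Rin$, such that $r_N\le r_\infty-\exp(-CN\lambda^N)$ for all $N\ge1$.
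\end{proposition}
\begin{IEEEproof}
Let $r$ be achievable, fix $\varepsilon>0$, and take the codes of Definition~\ref{def:rate}.
We first extract a single finite graph.
There are finitely many unlabeled computation trees with parameters $(D,N')$.
Along a subsequence of $q$, their frequencies converge and $a_T\to a^*\le\snr/(2\Rin)$.

If $a_0\le a<a_T$, then $a_t\le a<a_{t+1}$ for some $t<T$.
Equation \eqref{eq:se} gives $\mse_N(a)\le\mse_N(a_t)\le\psi(a)$.
The bound $\mse_N(a)\le\psi(a)$ is trivial for $a<a_0$.
If $a\ge a_T$, then $\mse_{N'}(a)\le\varepsilon$.
Apply Proposition~\ref{prop:trop}, and choose one graph whose tree frequencies are within $\varepsilon$ of the limit in total variation.
This graph has design rate at least $r$, and
\begin{align}
\tfrac1L\big|\{v:\theta_v^{(N)}>a\}\big|&\le\psi(a)+\varepsilon&&(a<a^*),\label{eq:c1}\\
\tfrac1L\big|\{v:\theta_v^{(N')}>a\}\big|&\le2\varepsilon&&(a>a^*).\label{eq:c2}
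\end{align}

Let $H(a)$ be the fraction of its variables with $\rho_v<1-a$, and put $\kappa=\psi+2\varepsilon-H$.
By Lemma~\ref{lem:load}, $\kappa(a)\ge0$ for $a\ne a^*$.
Since $r\le\frac1L\sum_v(1-\rho_v)\le\int_0^1H$, we have
\begin{equation}\label{eq:area}
\int_0^1\kappa(a)\,da\le r_\infty-r+2\varepsilon .
\end{equation}

Let $J$ be the closed middle third of $[a_-,a_+]$.
If $a^*\le\max J$, then \eqref{eq:c2} and Lemma~\ref{lem:load} bound the integral below by the positive constant $\int_{\max J}^{a_+}\psi$.

Suppose instead that $a^*>\max J$.
By Proposition~\ref{prop:deep}, there is $a\in J$ such that $p=1-a$ has $d(p)>N$ and denominator $M\le\exp(C'\lambda^N)$.
Let $h=\min\{M^{-10N},|J|\}$, and choose $c_1,c_2>0$ with $c_1\le-\psi'\le c_2$ on $(a_-,a_+)$.
The set $U$ of Proposition~\ref{prop:cost} has size $L(H(a-h)-H(a))$.
The inequality $\theta_v^{(N)}>a$ holds for all variables with $\rho_v<p$, and for at least $h|U|$ others.
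Hence \eqref{eq:c1} yields
\[
\kappa(a)\ge h\big(H(a-h)-H(a)\big)\ge h\big(c_1h-\kappa(a-h)\big).
\]
It follows that $\kappa(b)\ge c_1h^2/2$ for some $b\in\{a-h,a\}$.

Because $H$ is nonincreasing, $\kappa(b+s)\ge\kappa(b)-c_2s$ for $0\le s\le|J|$.
Integrating up to $s=c_1h^2/(2c_2)$ gives
\[
\int_0^1\kappa\ge\frac{c_1^2h^4}{8c_2}.
\]
In both cases the integral is at least $\exp(-CN\lambda^N)$, with $C$ independent of $\varepsilon$, $D$, and $N'$.
Let $\varepsilon\to0$ in \eqref{eq:area}.
Enlarging $C$ covers the case $r_N=0$.
\end{IEEEproof}

\begin{theorem}
Fix $\snr$ and $\Rin$ satisfying \eqref{eq:regime}, and let $\lambda=(2+\sqrt3)^{1/3}$.
With achievability as in Definition~\ref{def:rate}, there are $c,C>0$ such that
\[
\exp(-CN\lambda^N)\le\Delta_N\le C\exp(-c\lambda^N)
\]
for every $N\ge1$.
As $\Delta\to0$, the least $N$ with $\Delta_N\le\Delta$ is
\[
\Big(\frac{3}{\ln(2+\sqrt3)}+o(1)\Big)\ln\ln\frac1\Delta .
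\]
\end{theorem}
\begin{IEEEproof}
Combine Propositions~\ref{prop:ach} and~\ref{prop:conv}, adjusting $C$ for the factor $\Rin$ and for the finitely many $N$ not covered by the former.
Taking logarithms twice gives the second statement.
\end{IEEEproof}

\section{Conclusion}

In the large-section limit at a fixed inner rate above the uncoded threshold, no admissible outer graphs reach the area bound in design rate with a fixed number of BP rounds per AMP iteration.
The loss decays doubly exponentially, with base $(2+\sqrt3)^{1/3}$.
The exponents in \eqref{eq:main} differ by a factor of order $N$, which we have not removed.

The construction has bounded minimum distance, so it controls the section error rate and not the block error rate.
The converse does not cover rate gained through dependent checks, degrees that grow with $q$, or schedules that keep BP messages between AMP iterations.
The tradeoff at a fixed section size, such as the value $q=256$ simulated in~\cite{ECN}, is also outside these results.

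\appendices

\section{Derivation of Large-Section Thresholds}\label{app:trop}

We compare the posterior weights of the possible supports of an error pattern.
For a set $W$ of variables in the tree, let $\Gamma(W)$ be the set of adjacent checks, and define
\[
\phi(W)=(1-a)|W|-|\Gamma(W)|.
\]
By symmetry, we may assume that the zero codeword is sent.
The likelihood of a codeword $z$ with support $W$, relative to that of zero, is
\[
\prod_{\ell\in W}\exp\big((\rv_\ell(z_\ell)-\rv_\ell(0))/\tau^2\big).
\]
Let $Z_W$ be the sum of these ratios over the codewords with support exactly $W$.

\begin{lemma}\label{lem:Z}
Fix $\delta>0$ and $W$.
With probability tending to one as $q\to\infty$, uniformly over the labels,
\[
Z_W\le q^{\phi(W)+\delta},\qquad\sum_{W'\subseteq W}Z_{W'}\ge q^{\phi(W)-\delta}.
\]
\end{lemma}
\begin{IEEEproof}
The variable $\rv_\ell(0)/\tau^2$ has mean and variance $2a\ln q$.
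Hence $\exp(\rv_\ell(0)/\tau^2)=q^{2a+o(1)}$ in probability.
For $b\ne0$, we have $\mathbb E\exp(\rv_\ell(b)/\tau^2)=q^a$.

If some codeword has support $W$, every check in $\Gamma(W)$ has at least two neighbors in $W$.
Any nonempty set of these checks, with its neighbors in $W$, forms a forest that has a variable leaf.
The checks restricted to $W$ are therefore linearly independent.
Thus at most $q^{|W|-|\Gamma(W)|}$ codewords have support $W$.
Markov's inequality, applied to the sum of $\prod_{\ell\in W}\exp(\rv_\ell(z_\ell)/\tau^2)$ over these codewords, proves the upper bound.

For the lower bound we use a change of measure, as in~\cite{VH}.
The subcode supported within $W$ has at least $q^{|W|-|\Gamma(W)|}$ words.
Let $f_z$ be the density of $(\rv_\ell)_{\ell\in W}$ given $z$, relative to pure noise, and let $\bar f$ be its average over this subcode.
Under the mixture law, the event $\bar f<q^{-\delta/2}$ has probability at most $q^{-\delta/2}$.
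Translations by subcode words preserve $\bar f$, so the same holds when zero is sent.
Finally,
\[
\sum_{W'\subseteq W}Z_{W'}\ge q^{|W|-|\Gamma(W)|}\,\bar f/f_0,
\]
and $f_0=\prod_{\ell\in W}\exp((\rv_\ell(0)-\frac12)/\tau^2)=q^{a|W|+o(1)}$ in probability.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:trop}]
Let
\[
G_v=\max_{W\ni v}\phi(W)-\max_{W\not\ni v}\phi(W).
\]
The posterior probability of the correct root symbol is $\sum_{W\not\ni v}Z_W/\sum_WZ_W$.
By Lemma~\ref{lem:Z}, it tends in probability to zero if $G_v>0$, and to one if $G_v<0$.
The minimum MSE is one minus its expectation.
If $a>1$, then $G_v<0$ and we are done.

For $a\le1$, put $p=1-a$ and define $G_u$ in the same way on the subtree below each variable $u$.
Consider a child check $c$ of $u$, and let $S_c$ be the sum of $(G_{u'})_+$ over the children $u'$ of $c$.
Measure the contribution of this branch relative to the best choice that excludes all those children from $W$.
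The optimal contribution is $S_c-1$ if $u\in W$, and $(S_c-1)_+$ otherwise.
Consequently,
\[
G_u=p-\sum_c(1-S_c)_+ .
\]
This is the recursion \eqref{eq:mu}--\eqref{eq:nu}, so $G_v=g_v^{(j)}(1-a)$.
Its sign is that of $\theta_v^{(j)}-a$.
\end{IEEEproof}

\section{Depth is Doubly Logarithmic}\label{app:depth}

We record the numbers of variables and checks of a tree as a vector $X=(L(X),P(X))$, whose \emph{slope} is $P(X)/L(X)$.
Write $\mathsf V=(1,0)$, $\mathsf C=(0,1)$, and
\[
[X,Y]=L(X)P(Y)-P(X)L(Y).
\]
This determinant is positive when $Y$ has the larger slope.
A \emph{subtree} of a rooted tree means a node together with all its descendants.

Sum the balance equations over a proper subtree $X$ of a balanced tree.
The weight of its parent edge equals $pL(X)-P(X)$ if its root is a variable, and the negative of this if its root is a check.
Conversely, in any tree of slope $p$, these formulas define weights that satisfy all the balance equations.
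A rooted tree of slope $p$ is therefore balanced exactly when its proper subtrees obey the following \emph{sign rule}: a subtree rooted at a variable has slope below $p$, and a subtree rooted at a check has slope above $p$.

A \emph{bracket} is a pair of nonnegative integer vectors $X,Y$ with $|[X,Y]|=1$.
Every nonnegative integer vector $Z$ with slope strictly between theirs is $iX+kY$ with integers $i,k\ge1$, where $k=|[X,Z]|$.

\subsection{Building Shallow Trees}

Let $E=(M,pM)$.
The Stern--Brocot descent~\cite{GKP} starts from the bracket $\mathsf V,\mathsf C$.
It repeatedly replaces one endpoint by the sum of the two, keeping $p$ strictly between their slopes.
It stops at the \emph{final} bracket, whose sum is $E$.
We call the endpoints met along the way lower or upper \emph{ancestors}, according to their side of $p$.

An ancestor, or $E$, is \emph{realized at height $i$} if it is the vector of a rooted tree of height at most $i$ whose subtrees obey the sign rule.
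For $E$, the whole tree is exempt from the rule.
An ancestor is \emph{ready at height $i$} if it and all earlier ancestors on its side are realized at height $i$.
Put $\beta(X)=L(X)$ for a lower ancestor and $\beta(X)=P(X)$ for an upper one.
In both cases, $\beta(X)\ge\max\{1,P(X)\}$.

\begin{lemma}\label{lem:step}
Let $X$ be ready at height $i$, and let $Z$ be $E$ or an ancestor on the other side.
If $|[X,Z]|\le\beta(X)$, then $Z$ is realized at height $i+1$.
\end{lemma}
\begin{IEEEproof}
Suppose $X$ is a lower ancestor.
The vector $Z-\mathsf C$ is nonnegative, and $[X,Z-\mathsf C]=[X,Z]-L(X)\le0$.
It thus lies in the cone spanned by $\mathsf V$ and $X$.
Consecutive lower ancestors have determinant one, so $Z-\mathsf C$ is a nonnegative integer combination of the lower ancestors up to $X$.
Attach the corresponding trees to a new check root.
For an upper ancestor, exchange the roles of variables and checks.
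\end{IEEEproof}

The growth of the construction is governed by the maps
\[
A_1(x,y)=(y,x+y),\qquad A_2(x,y)=(y,x+2y).
\]

\begin{lemma}\label{lem:anti}
There is a function $f$ on $[0,\infty)^2$ that is positively homogeneous and nondecreasing in each coordinate, with $f(1,1)>0$ and $f\circ A_k\ge\lambda^kf$ for $k=1,2$.
\end{lemma}
\begin{IEEEproof}
Let $\xi=(1+\sqrt3)/2$, so that $\lambda^3=1+2\xi$ and $\lambda^3(\xi-1)=\xi$.
Take $f=\min\{f_1,f_2\}$, where
\[
f_1=x+\xi y,\qquad f_2=\lambda\big((\xi-1)x+y\big).
\]
With $f_3=x+(1+\xi)y$, substitution gives
\begin{align*}
f_2\circ A_1&=\lambda f_1,&f_1\circ A_1&\ge f_3,\\
f_1\circ A_2&=\lambda^2f_2,&f_2\circ A_2&=\lambda f_3 .
\end{align*}
It remains to show that $f_3\ge\lambda f$.
Since $\lambda<1.552$ and $1.366<\xi<1.367$,
\[
\lambda f\le\tfrac{\lambda}{6}(f_1+5f_2)\le0.996\,x+2.362\,y\le f_3 .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:shallow}]
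Suppose that $E$ is not realized at height $N$.
We select brackets $(X_i,Y_i)$ along the descent so that $X_i$ is ready at height $i$, starting with $(X_0,Y_0)=(\mathsf V,\mathsf C)$.

From bracket $i$ onward, the endpoint $Z$ on the side of $Y_i$ has $|[X_i,Z]|$ nondecreasing, with initial value one.
Take the last bracket in which this value is at most $\beta(X_i)$.
Call that endpoint $X_{i+1}$ and the other endpoint $Y_{i+1}$.
Lemma~\ref{lem:step} realizes the ancestors on this side from $Y_i$ through $X_{i+1}$ at height $i+1$.
It also realizes each earlier one, since that ancestor forms a bracket with $X_i$ or with a predecessor of $X_i$.
Thus $X_{i+1}$ is ready at height $i+1$.

No bracket $i\le N-1$ is final, because $|[X_i,E]|=1$ would then realize $E$ at height $N$.
For $i+1\le N-1$, our choice of the last bracket therefore gives
\[
|[X_i,X_{i+1}+Y_{i+1}]|>\beta(X_i)\ge1.
\]
In particular $Y_{i+1}\ne X_i$, so $Y_{i+1}$ lies strictly inside bracket $i$.
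We obtain
\begin{align}
P(X_{i+1})+P(Y_{i+1})&\ge P(X_i)P(Y_i),\label{eq:prod}\\
P(Y_{i+1})&\ge P(X_i)+P(Y_i).\label{eq:sum}
\end{align}
Moreover, $X_{i+1}$ either equals $Y_i$ or lies strictly inside bracket $i$.
Hence $P(X_{i+1})\ge P(Y_i)$.
Together with \eqref{eq:sum}, this gives $P(X_i),P(Y_i)\ge5$ for $5\le i\le N-1$.

For these $i$, let $x_i\le y_i$ be the numbers $\log_2(P(X_i)/2)$ and $\log_2(P(Y_i)/2)$ in increasing order.
Both are at least one, and \eqref{eq:prod} gives $y_{i+1}\ge x_i+y_i$.
Call a step \emph{slow} if $X_{i+1}=Y_i$ and $P(Y_i)<P(X_i)$.
A slow step has $x_{i+1}=x_i$, and any other step has $x_{i+1}\ge y_i$.
After a slow step, \eqref{eq:sum} gives $P(Y_{i+1})\ge P(X_{i+1})$, so the next step is not slow.

Start at index five, or at index six if the step from five is slow.
Group each non-slow step with the slow step that follows it, if there is one.
A group of $k\in\{1,2\}$ steps takes $(x,y)$ to a point that dominates $A_k(x,y)$ in both coordinates.
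By Lemma~\ref{lem:anti},
\[
y_{N-1}f(1,1)\ge f(x_{N-1},y_{N-1})\ge\lambda^{N-7}f(1,1).
\]
Every ancestor has at most $pM$ checks.
Hence $M>2^{\lambda^{N-7}}$, contrary to the hypothesis.
\end{IEEEproof}

\subsection{Finding Deep Fractions}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:deep}]
Choose a bracket $(X_0,Y_0)$ with both slopes in $I$, where $X_0$ has the smaller slope.
Two consecutive Farey fractions of large order will do.
Generate further brackets with the moves
\begin{align*}
\text{(a)}\quad(X,Y)&\mapsto\big(Y,\;X+L(X)Y\big),\\
\text{(b)}\quad(X,Y)&\mapsto\big(Y+L(X)(X+Y),\;X+Y\big),
\end{align*}
repeating the pattern (a), (b), (a).
The brackets are nested.
The vector $X_i$ is the lower endpoint for even $i$ and the upper endpoint for odd $i$.
Both moves satisfy
\begin{equation}\label{eq:block}
|[X_i,X_{i+1}+Y_{i+1}]|>L(X_i)\ge P(X_i).
\end{equation}
Let $p$ be the slope of the primitive vector $X_N+Y_N$.
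It lies strictly inside brackets $0,\ldots,N$.

We first bound its denominator.
Write $(x,y)=(L(X),L(Y))$ at the start of a period.
After the three successive moves, this pair is at most
\[
(y,\,2xy),\qquad(6xy^2,\,4xy),\qquad(4xy,\,48x^2y^3).
\]
Over one period, the vector $(\ln4x,\ln4y)^{\mathrm T}$ is thus replaced by one that is at most its product with
\[
\begin{bmatrix}1&1\\2&3\end{bmatrix}.
\]
The leading eigenvalue is $2+\sqrt3=\lambda^3$.
The sum $L(X_i)+L(Y_i)$ is nondecreasing, so $\ln M\le C_I\lambda^N$.

Now consider any rooted balanced tree with load $p$.
Its leaves are variables, so subtrees rooted at variables have even height and those rooted at checks have odd height.
We prove the following for $0\le i\le N$, including the whole tree among the subtrees.
\begin{itemize}
\item If $i$ is even, every subtree of even height at most $i$ has slope at most that of $X_i$.
\item If $i$ is odd, every subtree of odd height at most $i$ has slope at least that of $X_i$.
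\end{itemize}
The case $i=0$ holds because a leaf has slope zero.

Let $i<N$ be even, and let $Z$ be a subtree rooted at a check, with height at most $i+1$.
Applying the hypothesis to its children gives $[X_i,Z]\le[X_i,\mathsf C]=L(X_i)$.
By the sign rule, the slope of $Z$ is at least $p$, which exceeds that of $Y_{i+1}$.
If it were below the slope of $X_{i+1}$, then $Z$ would be a combination of $X_{i+1}$ and $Y_{i+1}$ with positive integer coefficients.
Both $[X_i,X_{i+1}]$ and $[X_i,Y_{i+1}]$ are nonnegative, so \eqref{eq:block} would give $[X_i,Z]>L(X_i)$.
This is a contradiction.
For odd $i$, the same argument starts from $[Z,X_i]\le[\mathsf V,X_i]=P(X_i)$.

Hence no subtree of height at most $N$ has slope $p$.
The whole tree has slope $p$, so its height exceeds $N$ for every choice of root.
\end{IEEEproof}

\section{Deep Fractions are Costly on Every Graph}\label{app:cost}

This appendix proves Proposition~\ref{prop:cost}.
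We round the allocation on $U$, bound the region affected by its few unsaturated checks, and show that long walks outside this region delay decoding.
All messages are evaluated at $p$, so they are multiples of $1/M$.

Let $\mathcal K$ be the set of checks whose least loaded neighbors lie in $U$.
These checks give all their weight to $U$, and no other check gives any.
Hence $|\mathcal K|=\sum_{v\in U}\rho_v\le(p+h)|U|$.
A check $c\notin\mathcal K$ adjacent to $v\in U$ gives all its weight to variables of load below $p$.
By Lemma~\ref{lem:load} and \eqref{eq:nu}, it satisfies $\nu^{(j)}_{c\to v}=0$ for all $j$.

The weights $w_{cv}p/\rho_v$ between $\mathcal K$ and $U$ sum to $p$ at each variable and to at most one at each check.
By integrality of bipartite flows, there are nonnegative weights $\omega_{cv}$ with the same two properties that are multiples of $1/M$.
Set $\omega=0$ on all other edges.
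Call a check of $\mathcal K$ \emph{unsaturated} if its weights sum to less than one.
The total unused weight is at most $h|U|$, so at most $hM|U|$ checks are unsaturated.
Let $F$ be the graph of edges with $\omega_{cv}>0$.
Its degrees are at most $M$.

A check may have many more than $M$ neighbors, but it can inform only a few unresolved ones.
For $c\in\mathcal K$, let $j$ be the first round in which it sends a positive message.
Call a neighbor $v\in U$ \emph{live} for $c$ if $\mu^{(j-1)}_{v\to c}>0$.
If there is no such round, no neighbor is live.
By \eqref{eq:nu}, a check has at most $M$ live neighbors.
Monotonicity in time shows that, for every $i\ge1$ and $v\in U$,
\begin{equation}\label{eq:live}
\nu^{(i)}_{c\to v}>0,\ \ \mu^{(i-1)}_{v\to c}>0\quad\Longrightarrow\quad v\text{ is live for }c.
\end{equation}

Form a directed graph on $U\cup\mathcal K$.
It contains both orientations of every edge of $F$, and an arc from each check to each of its live neighbors.
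Out-degrees are at most $M$ at variables and $2M$ at checks.
Let $B_j$ be the set of variables reached from an unsaturated check by a directed walk containing at most $j$ checks.
Then $\emptyset=B_0\subseteq B_1\subseteq\cdots$, and
\begin{equation}\label{eq:B}
|B_N|\le hM|U|\sum_{i=1}^N(2M)^iM^{i-1}\le hM^{3N+1}|U|.
\end{equation}

A \emph{$j$-walk} from $v$ is a directed walk
\[
v=v_0\to c_0\to v_1\to\cdots\to v_j\to c_j
\]
with $v_i\notin B_{j-i}$ for all $i$.
It must also be nonbacktracking, meaning that $v_{i+1}\ne v_i$ and $c_{i+1}\ne c_i$.

\begin{lemma}\label{lem:walk}
Suppose that $v$ has a $j$-walk with first check $c_0$.
Then $\nu^{(j)}_{c\to v}\le\omega_{cv}$ for all $c\sim v$, with strict inequality for $c=c_0$.
Consequently $g_v^{(j)}(p)>0$, and $\mu^{(j)}_{v\to c}\ge\omega_{cv}$ for all $c\sim v$, with strict inequality for $c\ne c_0$.
\end{lemma}
\begin{IEEEproof}
The consequences follow from $\sum_c\omega_{cv}=p$.
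We prove the first assertion by induction.
It holds for $j=0$ because $\nu^{(0)}=0$ and $\omega_{c_0v}>0$.

Let $j\ge1$.
It suffices to consider a check $c$ with $\nu^{(j)}_{c\to v}>0$, and such a check lies in $\mathcal K$.
Truncating the walk gives a $(j-1)$-walk from $v$, so $\mu^{(j-1)}_{v\to c}\ge g_v^{(j-1)}(p)>0$.
By \eqref{eq:live}, $c\to v$ is an arc.
Since $v\notin B_j$, the check $c$ is saturated, and every $u$ with $\omega_{cu}>0$ lies outside $B_{j-1}$.

Every such $u\ne v$ has a $(j-1)$-walk, obtained as follows.
\begin{itemize}
\item If $c\ne c_0$, prepend $u\to c$ to the given walk and truncate.
\item If $c=c_0$ and $u\ne v_1$, replace $v_0$ by $u$ and truncate.
\item If $c=c_0$ and $u=v_1$, delete the first two nodes.
\end{itemize}
In each case the avoidance requirements hold because the sets $B_i$ increase with $i$.
By induction, $\mu^{(j-1)}_{u\to c}\ge\omega_{cu}$.
This inequality is trivial for neighbors with $\omega_{cu}=0$.
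Therefore
\[
\nu^{(j)}_{c\to v}=1-\sum_{u\ne v}\mu^{(j-1)}_{u\to c}\le1-\sum_{u\ne v}\omega_{cu}=\omega_{cv}.
\]
If $c=c_0$, then $v_1$ has a $(j-1)$-walk with first check $c_1\ne c_0$.
The term $u=v_1$ makes the inequality strict.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:cost}]
A ball of radius $k$ in $F$ has at most $M^{k+1}$ nodes.
Call $v\in U$ \emph{clear} if its distance in $F$ from $B_N$ exceeds $4N$.
By \eqref{eq:B}, at most $hM^{7N+2}|U|\le|U|/2$ variables are not clear.

Let $v$ be clear.
We claim that some variable $u$ within distance $2N$ of $v$ starts a nonbacktracking walk in $F$ that contains $N+1$ checks.
Suppose not.
Considering shortest paths from $v$ shows that its whole component lies within distance $2N$.
No variable of the component then starts such a walk.
Hence the component has no cycle, and any two of its variables are at most $2N$ edges apart.
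Its checks are saturated, because the neighbors in $F$ of an unsaturated check lie in $B_1$.
The component is thus a balanced tree with load $p$.
Its leaves are variables, so its diameter is at most $2N$ and its radius is at most $N$.
This contradicts $d(p)>N$ and proves the claim.

Stop the walk from $u$ at its $(N+1)$st check.
Its variables lie within distance $4N$ of $v$, so they avoid $B_N$.
It is therefore an $N$-walk, and Lemma~\ref{lem:walk} gives $g_u^{(N)}(p)>0$.
Equivalently, $\theta_u^{(N)}>1-p$.
Each $u$ arises from at most $M^{2N+1}$ clear variables.
The number of such $u$ is at least $|U|/(2M^{2N+1})\ge h|U|$.
\end{IEEEproof}

\end{document}
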